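# An excitatory elapsed time model whose vanishing-delay limits do not solve the instantaneous equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The elapsed time equation describes a neural network through the time since the last spike of each neuron. Sepúlveda, Torres and Villada proved that its version with instantaneous transmission is well posed when the firing coefficient satisfies $\sup\partial_Np<1$. They conjectured that this version is the limit of the model with distributed delay, even under strong excitation. We disprove the conjecture with explicit smooth excitatory coefficients $p_\varepsilon$ such that $\partial_Np_\varepsilon\le1+2\varepsilon$. Given any bounded delay kernel with finite mean, for $\varepsilon$ small enough and an explicit open set of initial data, no limit obtained by contracting the kernel solves the instantaneous equation after a finite time.

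For small $\varepsilon$ and every initial density, the instantaneous equation also has no global weak solution along which the invertibility function $\Psi$ of those authors stays nonnegative. Their upwind scheme, run with $\Psi\ge0$, has only limits that are not solutions. The numerical and vanishing-delay limits relax to the same density, which is not a steady state. The constant $1$ is optimal: all numerical limits are solutions when $\partial_Np\le1$, and all vanishing-delay limits are solutions when $|\partial_Np|\le1$.

## 1 Introduction

Population models of spiking neurons often neglect the time that a spike needs to reach the rest of the network. This simplification is expected to be harmless when the delay is short. We test that expectation on the elapsed time model of Pakdaman, Perthame and Salort [2], whose unknown $n(t,s)$ is the density of neurons that last fired a time $s$ ago.

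In the terminology of [1], the *Instantaneous Transmission Model* is

$$
\begin{cases}\partial_tn+\partial_sn+p(s,N(t))\,n=0,\\ N(t)=n(t,0)=\int_0^\infty p(s,N(t))\,n(t,s)\,ds,\\ n(0,\cdot)=n^0,\end{cases}\tag{ITM}
$$

and the *Distributed Delay Model* is

$$
\begin{cases}\partial_tn+\partial_sn+p(s,X(t))\,n=0,\\ N(t)=n(t,0)=\int_0^\infty p(s,X(t))\,n(t,s)\,ds,\\ X(t)=\int_0^t\alpha(t-t')N(t')\,dt',\qquad n(0,\cdot)=n^0.\end{cases}\tag{DDM}
$$

Throughout, $n^0$ and $\alpha$ are probability densities on $\mathbb R^+$, the kernel $\alpha$ is bounded, and the firing coefficient $p\ge0$ is bounded and Lipschitz. The network is excitatory if $\partial_Np\ge0$ and inhibitory if $\partial_Np\le0$. Under these assumptions (DDM) has a unique global solution, with $N$ and $X$ continuous [1, Theorem 3.1].

We write

$$
\langle f\rangle(t)=\int_0^\infty f(s)n(t,s)\,ds,\qquad F(t,u)=\langle p(\cdot,u)\rangle(t),\qquad \mathcal L_uf=f'+p(\cdot,u)\,(f(0)-f).
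$$

A *root* at time $t$ is a solution of $u=F(t,u)$. A *weak solution* of (ITM) is a weakly continuous family of probability densities $n(t)$, together with a measurable function $N$, such that $N(t)$ is a root for almost every $t$ and

$$
\tfrac{d}{dt}\langle f\rangle=\langle\mathcal L_{N(t)}f\rangle\qquad\text{for all }f\in C^2_b(\mathbb R^+).\tag{1}
$$

In particular $N$ may jump. Solutions of (DDM) satisfy (1) with $X$ in place of $N$.

When $p$ is smooth, the invertibility function of [1] is $\Psi=1-\partial_uF$. We call a root *stable* if $\Psi\ge0$ there, and a weak solution *stable* if $N(t)$ is a stable root for almost every $t$. Stable roots always exist, since the smallest and the largest root are stable. A root with $\Psi<0$ repels both the fixed-point iteration and the equation $\lambda X'=F-X$ associated with the exponential kernel.

Well-posedness of (ITM) was obtained under smallness conditions on the nonlinearity in [2, 4, 5]. Sepúlveda, Torres and Villada [1] reached the condition
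$$\gamma:=\sup\partial_Np<1,$$
under which they also proved convergence of an upwind scheme for compactly supported $BV$ data. Uniqueness can fail at $\gamma=1$ [4, Remark 3.7]. Under strong excitation there are periodic solutions with jumps [3, 6]. In that regime [1] continues solutions as long as $\Psi\ne0$, and its simulations show the two models staying close through the jumps. This led to the following conjecture [1, Example 3 and Conclusion]:

> As $\alpha$ tends to the Dirac mass at $0$, the total activity $X$ converges, almost everywhere or in some norm, to the flux $N$ of a solution of (ITM), and the densities converge in $L^1$.

Delays are known to be destabilizing. Cáceres, Cañizo and Torres [8] showed that a steady state with $|\partial_uF|>1$ is linearly unstable for every positive discrete delay. Perthame, Rieutord and Salort [7] obtained oscillations in inhibitory networks in the limit of long delays. These results do not decide the conjecture for the exponential kernel or for excitatory networks.

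We construct smooth coefficients $p_\varepsilon$, increasing in $s$, with $0\le\partial_Np_\varepsilon\le1+2\varepsilon$. For small $\varepsilon$ they have the following properties, where $T_\varepsilon=2\log(1/\varepsilon)$.

1. For every initial density, no stable weak solution of (ITM) exists beyond $T_\varepsilon$ (Theorem 2.1).
2. For every initial density and every choice of stable roots, no limit of the upwind scheme solves (ITM) after $T_\varepsilon$ (Theorem 2.2).
3. Let $\alpha$ have finite mean, let $\varepsilon\le\varepsilon_0(\alpha)$ and suppose $\int e^{-2s}n^0\,ds<1/4$. Then no limit of (DDM) with kernels $\lambda^{-1}\alpha(\cdot/\lambda)$, $\lambda\to0$, solves (ITM) after $T_\varepsilon$ (Theorem 3.2).

The first two phenomena are impossible when $\gamma\le1$, and the third is impossible when $|\partial_Np|\le1$ (Theorems 2.2 and 3.1).

In our example all stable dynamics drive the density, in finite time, to a set where the roots fill an interval. To stay on this set the activity must have a prescribed mean and a prescribed positive variance at almost every time. Fast oscillations achieve this in the limit, but a function $N(t)$ cannot.

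Several ingredients come from earlier work. Intervals of roots appear in [6, Proposition 1], where $p$ is linear on the interval, so that averaging produces true solutions. The use of Young measures to describe singular limits is due to Artstein and Vigodner [9], and our limit is a sliding motion in the spirit of Filippov [10]. The reduced equations of Section 3.2 resemble the Nosé–Hoover oscillator [11], confined between two walls.

Section 2 introduces the coefficient and treats (ITM) and its numerical scheme. Section 3 treats the vanishing-delay limit, first under weak interconnections and then for $p_\varepsilon$.

## 2 Instantaneous Transmission Model (ITM)

### 2.1 Non-existence of global stable solutions

Fix the constants
$$
\omega=10^{-6},\qquad\kappa=\tfrac1{3000},\qquad \ell_0=\tfrac1{360}+\tfrac{\kappa(1-\omega)}6,\qquad\ell_1=\ell_0-\tfrac1{120}-2\kappa,
$$
which we have not tried to optimize. With $y=e^{-2s}$, define
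$$
b=1-2y,\qquad c=\tfrac1{20}(1-y)(1-3y),\qquad c_\varepsilon=c+\varepsilon(\ell_0+\ell_1b).
$$
Let $\varphi$ be any smooth function with $0\le\varphi'\le1$ that equals the identity on $[1,3]$ and is constant on each side of $[1-\varepsilon,3+\varepsilon]$. Write $w=\varphi(u)$ and $V=w-2$, so that $|V|\le1+\varepsilon$. The coefficient is

$$
p_\varepsilon(s,u)=w\,\bigl[1+\varepsilon\bigl(b(s)+V\,c_\varepsilon(s)\bigr)\bigr].\tag{2}
$$

It is smooth, and positive for small $\varepsilon$. Since $b'=4y$ and $|c'|\le2y/5$, it is increasing in $s$. Moreover
$$\partial_up_\varepsilon=\varphi'(u)\bigl[1+\varepsilon(b+(2w-2)c_\varepsilon)\bigr]\in[0,1+2\varepsilon].$$

**Theorem 2.1.** *Let $\varepsilon>0$ be small enough and $p=p_\varepsilon$. For every probability density $n^0$ and every $T>T_\varepsilon$, equation (ITM) has no stable weak solution on $[0,T)$.*

**Remark 2.1.** The theorem allows arbitrary measurable switching between stable roots. It does not exclude weak solutions that have $\Psi<0$ on a set of times of positive measure.

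We prove it in a form that also applies to limits of approximations. A *relaxed trajectory* is a weakly continuous family of probability densities $n(t)$, together with a measurable family of probability measures $\nu_t$ on a bounded interval of $\mathbb R^+$, such that

$$
\tfrac d{dt}\langle f\rangle=\int\langle\mathcal L_uf\rangle\,\nu_t(du)\qquad\text{for all }f\in C_b^2(\mathbb R^+).\tag{3}
$$

It is *stable* if $\nu_t$ is concentrated on the stable roots for almost every $t$. Weak solutions correspond to $\nu_t=\delta_{N(t)}$. A bar denotes the average with respect to $\nu_t$. Whenever $p=p_\varepsilon$, we take $\varepsilon$ small, and $C$ and $O(\cdot)$ refer to absolute constants.

The relevant quantities are
$$
x=-\langle b\rangle,\qquad z=\langle c_\varepsilon\rangle,\qquad D=\bigl|\langle bc\rangle-\tfrac1{120}\bigr|+\bigl|\langle c^2\rangle-\kappa\bigr|.
$$
They satisfy $|x|\le1$, $|z|\le\frac1{20}+C\varepsilon$ and $D\le1$. With $g(u)=u-\varphi(u)$ we have

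$$
F(t,u)-u=\varepsilon w\,(zV-x)-g(u).\tag{4}
$$

Note that $g(u)\le0$ if $V<1$ and $g(u)\ge0$ if $V>-1$.

**Lemma 2.1 (Moment equations).** *Let $\beta=\frac15+2\varepsilon\ell_1$. Every relaxed trajectory for $p_\varepsilon$ satisfies, almost everywhere,*

$$
\dot x=\overline V-(4+\overline V)x+O(\varepsilon),\tag{5}
$$

$$
\dot z=-(6+\overline V)z-\beta x+\varepsilon\kappa\bigl(1-\omega-\overline{V^2}+\rho\bigr),\qquad|\rho|\le C(\varepsilon+D).\tag{6}
$$

*If $|x(t)|\le A(e^{-t}+\varepsilon)$ on $[0,T)$ with $A\ge1$, then $D(t)\le CA(e^{-t}+\varepsilon)$ on $[0,T)$.*

*Proof.* Since (3) is linear in $\nu_t$, we compute for a fixed $u$ and then average. The identities $b'=2-2b$ and $b(0)=-1$ give

$$
\dot x=V-(4+V)x+\varepsilon w\,\langle(b+Vc_\varepsilon)(1+b)\rangle,\tag{7}
$$

which implies (5). The identities $c'=-4c+b/5$ and $c(0)=0$ give
$$
\tfrac d{dt}\langle c\rangle=-(6+V)\langle c\rangle-\tfrac x5-\varepsilon(2+V)\bigl(\langle bc\rangle+V\langle c^2\rangle\bigr)+O(\varepsilon^2).
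$$
Substituting $\langle c\rangle=z-\varepsilon\ell_0+\varepsilon\ell_1x$ and using (5), we obtain
$$
\dot z=-(6+V)z-\beta x+\varepsilon\Bigl[\ell_0(6+V)-\ell_1V-(2+V)\bigl(\tfrac1{120}+\kappa V\bigr)\Bigr]+O(\varepsilon^2+\varepsilon D).
$$
By the choice of $\ell_0$ and $\ell_1$, the bracket equals $\kappa(1-\omega-V^2)$. This proves (6).

For $1\le j\le4$ we have $\frac d{dt}\langle y^j\rangle=\overline w-(2j+\overline w)\langle y^j\rangle+O(\varepsilon)$. Hence $R_j=\langle y^j\rangle-\frac{1+jx}{j+1}$ satisfies
$$
\dot R_j=-(2j+\overline w)R_j-\tfrac{2j(j-1)}{j+1}\,x+O(\varepsilon).
$$
The damping rate is at least $2$, so the assumption on $x$ gives $|\langle y^j\rangle-\frac1{j+1}|\le CA(e^{-t}+\varepsilon)$. Finally, $bc$ and $c^2$ are polynomials in $y$ of degree at most four, with $\int_0^1bc\,dy=\frac1{120}$ and $\int_0^1c^2\,dy=\kappa$. ∎

Let $\Sigma$ be the set of probability densities for which
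$$x=z=0,\qquad D\le\sqrt\varepsilon.$$

**Lemma 2.2 (Attraction in finite time).** *Every stable relaxed trajectory for $p_\varepsilon$ on $[0,T)$ lies in $\Sigma$ for $T_\varepsilon\le t<T$.*

*Proof.* Since $Vg(u)\ge0$, equation (4) shows that every root satisfies

$$
xV\le zV^2.\tag{8}
$$

A root with $|V|<1$ lies in $(1,3)$, and there $x=zV$ and $\Psi=-\varepsilon wz$. Such a root is stable only if $z\le0$.

Set $W=\max\{z,\,-z/8,\,|x|/2\}$. At almost every time, $\dot W$ equals the derivative of any of the three terms that attains the maximum. Suppose $W>0$.

*Case $W=z$.* All stable roots have $|V|\ge1$, and $|x|\le2z$. Hence (6) gives $\dot z\le-4z-\varepsilon\kappa(\omega-|\rho|)$.

*Case $W=-z/8$.* Here $z<0$ and $|x|\le|z|/4$, so (8) forces $|V|\le1/4$. Hence $\frac d{dt}|z|\le-4|z|-\varepsilon\kappa(\frac12-|\rho|)$.

*Case $W=|x|/2$.* Here $-4|x|\le z\le|x|/2$. If a root has $|V|\ge1$, then (8) gives $xV<|x||V|$, so $x$ and $V$ have opposite signs. If a stable root has $|V|<1$, then $z<0$ and $V=x/z$. In both cases $V\operatorname{sign}x\le-1/4$, and (5) gives $\frac d{dt}|x|\le-2|x|-\frac15$.

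Altogether, almost everywhere on $\{W>0\}$,

$$
\dot W\le-W-\varepsilon\kappa\omega+C\varepsilon(\varepsilon+D).\tag{9}
$$

Using only $D\le1$, we get $W\le e^{-t}+C\varepsilon$. Lemma 2.1 then gives $D\le C(e^{-t}+\varepsilon)$. Thus $W+D\le C\varepsilon$ for $t\ge\log(1/\varepsilon)$, and at these times (9) becomes $\dot W\le-\varepsilon\kappa\omega/2$ on $\{W>0\}$. Therefore $W=0$ from time $\log(1/\varepsilon)+C$ onwards. This time is less than $T_\varepsilon$ for small $\varepsilon$. ∎

**Lemma 2.3 (Dynamics on $\Sigma$).** *Let $p=p_\varepsilon$.*

*(i) If a relaxed trajectory lies in $\Sigma$ during an interval, then $\overline{V^2}-\overline V^2\ge1/2$ almost everywhere in that interval. In particular, no weak solution of (ITM) lies in $\Sigma$ during an interval of positive length.*

*(ii) If two relaxed trajectories lie in $\Sigma$ for $t\ge T$, then $\|n(t)-\tilde n(t)\|_1\le2e^{-(t-T)}$ for $t\ge T$.*

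*Proof.* With $x=z=0$, equations (5) and (6) give $\overline V=O(\varepsilon)$ and $\overline{V^2}=1-\omega+O(\sqrt\varepsilon)$. This proves (i).

For (ii), put $\mu_1=\overline w$ and $\mu_2=\overline{wV}$. The averaged coefficient is
$$q=\mu_1(1+\varepsilon b)+\varepsilon\mu_2c_\varepsilon=2+O(\varepsilon).$$
On $\Sigma$ we have $\langle b\rangle=0$ and $\langle c\rangle=-\varepsilon\ell_0$. Taking $f=b$ and $f=c$ in (3) therefore yields the exact relations

$$
\mu_1=2-\varepsilon\mu_1\langle b^2\rangle-\varepsilon\mu_2\langle bc_\varepsilon\rangle,\qquad \mu_2\langle cc_\varepsilon\rangle=4\ell_0+\mu_1\bigl(\ell_0-\langle bc\rangle\bigr).\tag{10}
$$

Let $\delta$ denote differences between the two trajectories. Since $\langle cc_\varepsilon\rangle\ge\kappa/2$, relations (10) imply $|\delta\mu_2|\le C\|\delta n\|_1$ and $|\delta\mu_1|\le C\varepsilon\|\delta n\|_1$. Hence $\|\delta q\|_\infty\le C\varepsilon\|\delta n\|_1$.

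As $\delta n$ has zero mass,
$$
\tfrac d{dt}\int f\,\delta n=\int(f'-2f)\,\delta n+\int(f(0)-f)\,\sigma,\qquad\sigma=(q-2)\,\delta n+\tilde n\,\delta q,
$$
and $\|\sigma\|_1\le C\varepsilon\|\delta n\|_1$. Testing at time $t'$ with $e^{-2(t-t')}f(s+t-t')$ gives
$$
\|\delta n(t)\|_1\le2e^{-2(t-T)}+C\varepsilon\int_T^te^{-2(t-t')}\|\delta n(t')\|_1\,dt'.
$$
Gronwall's lemma concludes the proof. ∎

*Proof of Theorem 2.1.* A stable weak solution on $[0,T)$ would lie in $\Sigma$ during $[T_\varepsilon,T)$ by Lemma 2.2. This contradicts Lemma 2.3(i). ∎

### 2.2 Numerical scheme for ITM

We recall the scheme of [1].

**Algorithm 2.1.** Let $s_j=(j-\frac12)\Delta s$ for $j\ge1$, let $n^0_j$ be the cell averages of $n^0$, and choose $\Delta t\le(1/\Delta s+\|p\|_\infty)^{-1}$. For $m=0,1,\dots$:

1. Choose a root $N^m$ of $N=\sum_{j\ge1}\Delta s\,p(s_j,N)\,n_j^m$ and set $n_0^m=N^m$.
2. Set $n_j^{m+1}=n_j^m-\frac{\Delta t}{\Delta s}(n_j^m-n_{j-1}^m)-\Delta t\,p(s_j,N^m)\,n_j^m$ for $j\ge1$.

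Positivity and mass are preserved for every choice of roots. For $m\Delta t\le t<(m+1)\Delta t$, we identify the numerical solution with the probability measure $\sum_{j\ge1}\Delta s\,n_j^m\delta_{s_j}$ and the activity $N^m$. Stable roots are defined with respect to this measure.

By a *limit* of a sequence $n_k$ we mean a family $n$ such that, along a subsequence, $\langle f\rangle_k\to\langle f\rangle$ locally uniformly in time for every bounded continuous $f$. The interpolation used in [1] has the same limits.

**Lemma 2.4 (Compactness).** *Let $n_k(t)$, $0\le t<T\le\infty$, be probability measures with $n_k(0)\to n^0$ weakly, and let $u_k\ge0$ be uniformly bounded measurable functions. Suppose that for every $f\in C_b^2$,*
$$
\langle f\rangle_k(t)-\langle f\rangle_k(0)-\int_0^t\langle\mathcal L_{u_k(t')}f\rangle_k(t')\,dt'\longrightarrow0
$$
*locally uniformly. Then, along a subsequence, $n_k$ has a limit $n$, the functions $u_k$ generate a Young measure $\nu$, and $F_k\to F$ locally uniformly. The pair $(n,\nu)$ is a relaxed trajectory starting from $n^0$.*

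*Proof.* Take a smooth $f$ with $0\le f\le1$, $f(0)=0$ and $f=1$ on $[1,\infty)$. Then $\mathcal L_u[f(\cdot/R)]\le\|f'\|_\infty/R$, which gives tightness on bounded time intervals. The functions $\langle f\rangle_k$, for $f\in C_b^2$, are equi-Lipschitz up to vanishing errors. The Arzelà–Ascoli theorem thus provides a limit $n$.

By the fundamental theorem on Young measures [12], we may also assume that $\int H(t,u_k(t))\,dt\to\iint H\,d\nu_t\,dt$ on bounded intervals, for every continuous $H$. The functions $F_k$ and $\langle\mathcal L_uf\rangle_k$ are equi-Lipschitz in $u$, so they converge locally uniformly in $(t,u)$. This gives (3).

Testing (3) with $f(s+t-t')$, $f\ge0$, gives $n(t)\le\bigl(n^0(s-t)\chi_{\{s>t\}}+\|p\|_\infty\chi_{\{s<t\}}\bigr)ds$. Hence $n(t)$ has a density. ∎

**Theorem 2.2 (Limits of the numerical scheme).** *Let $n^0$ be any probability density and let $\Delta s\to0$ in Algorithm 2.1. Limits exist, and the following holds.*

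*(i) If $\gamma\le1$, every limit is a global weak solution of (ITM), for every choice of roots.*

*(ii) If $p=p_\varepsilon$ with $\varepsilon$ small enough and the chosen roots are stable, no limit is the density of a weak solution on any subinterval of $(T_\varepsilon,\infty)$. No subsequence of the activities converges in measure on such an interval.*

*(iii) There is a density $n_\varepsilon^*$, depending only on $p_\varepsilon$, such that every limit in (ii) satisfies*

$$
\|n(t)-n^*_\varepsilon\|_1\le2e^{-(t-T_\varepsilon)}\qquad(t\ge T_\varepsilon).\tag{11}
$$

*This density is not a steady state of (ITM).*

*Proof.* Summation by parts gives, for $f\in C_b^2$,
$$
\frac{\langle f\rangle^{m+1}-\langle f\rangle^m}{\Delta t}=\Bigl\langle\frac{f(\cdot+\Delta s)-f}{\Delta s}+p(\cdot,N^m)\bigl(f(s_1)-f\bigr)\Bigr\rangle^m.
$$
The right-hand side differs from $\langle\mathcal L_{N^m}f\rangle^m$ by at most a constant times $\Delta s$, so Lemma 2.4 applies. Taking $H=|F(t,u)-u|$ shows that $\nu_t$ is concentrated on roots.

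(i) Let $u_-\le u_+$ be the extreme points of the support of $\nu_t$. The function $p(s,u)-u$ is nonincreasing in $u$, and its $n(t)$-average vanishes at both $u_-$ and $u_+$. It is therefore constant on $[u_-,u_+]$ for $n(t)$-almost every $s$. Hence $N(t)=\overline u$ is a root and (3) reduces to (1).

(ii) Since $p_\varepsilon$ has bounded second derivatives, $\partial_uF_k\to\partial_uF$ locally uniformly. Taking $H=(\partial_uF-1)^+$ shows that $(n,\nu)$ is stable. By Lemma 2.2 it lies in $\Sigma$ after $T_\varepsilon$. Both claims follow from Lemma 2.3(i), because convergence in measure would make $\nu_t$ a Dirac mass.

(iii) Apply Lemma 2.3(ii) to a limit and its time translates. It follows that $n(t)$ converges in $L^1$ to some $n_\varepsilon^*\in\Sigma$, with the bound (11). By the same lemma, $n^*_\varepsilon$ is common to all relaxed trajectories that stay in $\Sigma$. It is not a steady state by Lemma 2.3(i). ∎

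If $p$ is smooth and $\gamma\le1$, every root is stable. Part (i) then provides a global stable solution, so the slope in Theorem 2.1 cannot be lowered to $1$.

**Remark 2.2.** The example also rules out uniform $BV$ estimates on the activity for nearby coefficients. Suppose that $p_k\to p_\varepsilon$ and $\partial_Np_k\to\partial_Np_\varepsilon$ uniformly, and let $(n_k,N_k)$ be stable weak solutions for $p_k$ on $[0,T_\varepsilon+1)$ with a common initial density. The proof of (ii) applies to this sequence. By Helly's theorem, the total variation of $N_k$ on $(T_\varepsilon,T_\varepsilon+1)$ tends to infinity.

## 3 Distributed Delay Model (DDM)

We extend $N$ and $X$ by zero to negative times, so that $X=\alpha*N$ on $\mathbb R$. Lemma 2.4, with $u_k=X_k$, applies to any sequence of solutions of (DDM) with fixed $p$ and $n^0$. In particular, limits always exist.

### 3.1 Vanishing delay under weak interconnections

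**Theorem 3.1.** *Assume $|\partial_Np|\le1$, and let the kernels $\alpha_k$ converge weakly to $\delta_0$. Then every limit of the solutions of (DDM) is a global weak solution of (ITM).*

*Proof.* We have $X_k=\alpha_k*N_k$, and $X_k^2\le\alpha_k*N_k^2$ by Jensen's inequality. Also $N_k=F_k(t,X_k)$. Testing against nonnegative continuous functions with compact support and passing to the limit, we get
$$\overline u=\overline F,\qquad\overline{u^2}\le\overline{F^2}$$
for almost every $t$. Consequently
$$
\iint|u-u'|^2\,d\nu_t\,d\nu_t\le\iint|F(t,u)-F(t,u')|^2\,d\nu_t\,d\nu_t.
$$
Since $F(t,\cdot)$ is $1$-Lipschitz, the integrands agree on the support of $\nu_t\otimes\nu_t$. In particular $|F(t,u_+)-F(t,u_-)|=u_+-u_-$, where $u_\pm$ are the extreme points of the support of $\nu_t$.

This forces $p(s,\cdot)$ to be affine on $[u_-,u_+]$ for $n(t)$-almost every $s$. Hence $N=\overline u$ satisfies $F(t,N)=\overline F=N$, and (3) reduces to (1). ∎

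**Remark 3.1.** The bound $\partial_Np\ge-1$ cannot be relaxed, because of the classical square waves of delayed negative feedback (see [13, 7]). Take $p(s,N)=\phi(N)$ with $\phi$ smooth, $-1-\varepsilon\le\phi'\le0$, $\phi=3$ on $[0,1]$, $\phi=1$ on $[3,\infty)$ and $\phi(2)\ne2$. Let $\alpha$ be supported in $[d,d+d^3]$.

By induction, $N$ equals $3$ or $1$ on $[j(d+d^3),(j+1)d]$, according to whether $j$ is even or odd. These intervals cover $[0,T]$ up to a set of measure $O(T^2d)$. The mass at ages greater than $t$ is $\exp(-\int_0^tN)$, and it tends to $e^{-2t}$ as $d\to0$. For (ITM) this mass is $e^{-N^*t}$, where $N^*=\phi(N^*)\ne2$.

### 3.2 Vanishing delay in the excitatory case

Remark 3.1 uses specially chosen kernels. In the excitatory case, no kernel shape with finite mean avoids the failure. We normalize the mean to one and write $h_\lambda=\lambda^{-1}h(\cdot/\lambda)$ for any function $h$.

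**Theorem 3.2.** *Let $\alpha$ be a bounded probability density on $\mathbb R^+$ with mean one. There is $\varepsilon_0(\alpha)>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0(\alpha)$ and $p=p_\varepsilon$, and suppose that*

$$
\int_0^\infty e^{-2s}n^0(s)\,ds<\tfrac14.\tag{12}
$$

*Let $(n^\lambda,N^\lambda,X^\lambda)$ solve (DDM) with kernel $\alpha_\lambda$.*

*(i) No limit of $n^\lambda$ as $\lambda\to0$ is the density of a weak solution of (ITM), stable or not, on any subinterval of $(T_\varepsilon,\infty)$. Every limit satisfies (11).*

*(ii) Along no sequence $\lambda\to0$ does $X^\lambda$ or $N^\lambda$ converge in measure on such an interval.*

*(iii) For small $\lambda$, the flux $N^\lambda$ takes values below $1.01$ and above $2.99$ in every subinterval of $(T_\varepsilon,\infty)$ of length $C\sqrt{\lambda/\varepsilon}$.*

**Remark 3.2.** The theorem covers the exponential kernel. Condition (12) holds for all the initial densities in the simulations of [1], for which the integral equals $\frac14-\frac{e^{-2}}{12}$, $\frac{e^{-2}}3$ or $\frac{e^{-1}}3$.

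Lemma 2.2 does not apply directly, since a delayed solution might follow an unstable root. To exclude this we use two lemmas. The first reduces the delay equation to a scalar differential equation.

Let $a(t)=\int_t^\infty\alpha$ for $t\ge0$, and $a(t)=0$ for $t<0$. This is a probability density. We drop the superscript $\lambda$, evaluate $w$ and $V$ at $u=X(t)$, and set
$$v=a_\lambda*N-2.$$
Fubini's theorem gives $\lambda\,(a_\lambda*N)(t)=\int_0^t(N-X)$. Hence, by (4),

$$
\lambda\dot v=N-X=\varepsilon w\,(zV-x)-g(X).\tag{13}
$$

From now on $\eta=10^{-8}$.

**Lemma 3.1.** *There are $\varepsilon_1,L>0$, depending only on $\alpha$, such that $|v-V|\le\eta$ whenever $\varepsilon\le\varepsilon_1$ and $t\ge L\lambda$.*

*Proof.* For $t\ge0$ we have $N=\varphi(X)+O(\varepsilon)\in[1-C\varepsilon,3+C\varepsilon]$. So $X(t)$ lies within $C\varepsilon+a(t/\lambda)$ of $[1,3]$. Both $|\varphi(X)-X|$ and $|N-X|$ are therefore at most $C\varepsilon+a(t/\lambda)$.

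The Choquet–Deny theorem [14] implies that a bounded function on $\mathbb R$ that is invariant under convolution with a probability density is constant. By the Hahn–Banach theorem, the functions $h-\alpha*h$ with $h\in L^1(\mathbb R)$ are then dense among integrable functions with zero integral. We may thus write
$$a-\alpha=h-\alpha*h+\tilde h,\qquad\|\tilde h\|_1\le\eta/16.$$
It follows that $a_\lambda*N-X=h_\lambda*(N-X)+\tilde h_\lambda*N$. Since $0\le N\le4$,
$$
|v-V|(t)\le\tfrac\eta4+C\varepsilon(1+\|h\|_1)+(a+|h|*a)(t/\lambda).
$$
The last term tends to zero as $t/\lambda\to\infty$, by dominated convergence. ∎

While $z>0$, we introduce
$$
r=\frac xz,\qquad K=\frac{\varepsilon z^2}\lambda,\qquad d\tau=\frac{dt}z,
$$
and denote $d/d\tau$ by a prime. For $|r|\le2$, equations (5) and (6) give $r'=V+(2+r/5)\,rz+O(\varepsilon)$. Together with (13), this yields

$$
|r'-V|\le\tfrac14,\qquad|r'|\le\tfrac32,\qquad v'=Kw\,(V-r)-\tfrac z\lambda\,g(X).\tag{14}
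$$

We call the state *low* if $v\le-1+2\eta$ and $r\in[\frac34,\frac32]$. We call it *high* if $v\ge1-2\eta$ and $r\in[-\frac32,-\frac34]$. A *half-cycle* starts from a low state and ends when $v$ first reaches $1-2\eta$, or starts from a high state and ends when $v$ first reaches $-1+2\eta$.

**Lemma 3.2 (Half-cycles).** *Consider a half-cycle starting at a time $t\ge L\lambda$ with $z>0$. As long as it lasts and $K$ remains at least $100$, we have $|r|\le3/2$ and the elapsed $\tau$-time is at most $14$.*

*If $K\ge100$ throughout, the half-cycle ends in the opposite state and has $\tau$-length at least $1$. Moreover, in $\tau$-measure,*

$$
\bigl|\{|v|\le\tfrac12\}\bigr|\ge\frac1{6\max K},\qquad\bigl|\{|v|<1-6\eta\}\bigr|\le\frac1{\eta\min K}.\tag{15}
$$

*Proof.* We start from a low state. The other case follows by changing the signs of $v$, $V$ and $r$, since we use $w$ only through the bounds $2-|V|\le w\le2+|V|$.

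*First stage: until $v$ reaches $-1/2$.* By Lemma 3.1 and (14), $r'\le-1/5$. If $r$ reaches $-5/4$, then from that moment $v'\ge K/5\ge20$, because $g(X)\le0$. The stage then ends within a further time $1/30$. Hence $r\ge-1.3$ throughout, and the stage lasts at most $13.8$.

When $v=-1+2\eta$ and $r>-1+3\eta$, we have $g(X)=0$ and $V<r$, so $v'<0$. Since $r$ is decreasing, $v$ can exceed $-1+2\eta$ only when $r\le-1+3\eta$. Consequently, whenever $v\ge-1+6\eta$ during this stage, we have $V-r\ge2\eta$ and $v'\ge2\eta K$. The time so spent is at most $1/(4\eta\min K)$.

*Second stage: until $v$ reaches $1-2\eta$.* It begins with $r\in[-1.3,-1+3\eta]$, so $r$ stays in $[-\frac32,-\frac45]$ for at least a time $1/10$. During that time $g(X)=0$ and $v'\ge K/4$. The stage therefore ends within a time $6/\min K<1/10$, in a high state. This also proves the second bound in (15).

The first bound in (15) holds because $v'\le6K$ when $|v|\le1/2$. Finally, $r$ has moved by at least $3/2$ at speed at most $3/2$, so the $\tau$-length is at least $1$. ∎

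The two bounds in (15) act in opposite directions in equation (6). When $K$ is large, the transitions are short and $z$ decreases. When $K$ is moderate, they last long enough to make $z$ increase.

*Proof of Theorem 3.2.* We first take $\varepsilon\le\varepsilon_1$ small, and then $\lambda$ small in terms of $\varepsilon$ and $\alpha$.

**Step 1: the solution reaches a high state.** By (12), $x(0)<-1/2$. Jensen's inequality gives $\langle c\rangle(0)\ge3/320$, so $z(0)\ge1/200$. Let $t_0$ be the first time at which $x=-\frac32z$, or $t_0=2$ if this has not happened by then.

On $[0,t_0]$ we have $x<0$ as long as $z>0$, and then (6) gives $\dot z\ge-8z-C\varepsilon$. Thus $z\ge z_0:=e^{-16}/400$ on $[0,t_0]$, and $zV-x\ge z_0/3$ there.

By (13), $\lambda\dot v\ge\varepsilon z_0/4$ whenever $L\lambda\le t\le t_0$ and $v\le1-2\eta$. Hence $v\ge1-2\eta$ from time $\lambda(L+12/(\varepsilon z_0))$ until $t_0$. During that period $\dot x\ge3/4$ and $-1\le x<0$, so $t_0<2$. On the other hand $|\dot x|\le7$ and $x(t_0)\ge-1/10$, so $t_0\ge1/20$. For small $\lambda$, the state at $t_0$ is therefore high.

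**Step 2: the moments relax.** Let $t^\dagger\le\infty$ be the first time after $t_0$ at which $K=100$. By Lemma 3.2, the interval $[t_0,t^\dagger)$ is covered by consecutive half-cycles, the last one possibly incomplete. Their $t$-lengths are less than $1$. They do not accumulate, because $z$ is bounded below. Since $|r|\le3/2$ on this interval, (6) reads

$$
(\log z)'=\dot z=-Bz+\varepsilon\kappa\,(1-\omega-V^2+\rho),\qquad4\le B\le8.\tag{16}
$$

It follows that
$$z_0e^{-8t}-C\varepsilon\le z\le C(e^{-4t}+\varepsilon).$$
Hence $|x|\le C(e^{-t}+\varepsilon)$ on $[0,t^\dagger)$, and Lemma 2.1 gives

$$
D\le C(e^{-t}+\varepsilon)\qquad\text{on }[0,t^\dagger).\tag{17}
$$

Set $t_1=\frac19\log(1/\varepsilon)$. The lower bound on $z$ gives $z\ge\varepsilon$, and so $K\ge\varepsilon^3/\lambda$, up to time $t_1+2$. In particular $t^\dagger>t_1+2$.

On $[t_1,t^\dagger)$ we have $|\rho|\le C\varepsilon^{1/9}\le\eta$ and $|(\log z)'|\le C\varepsilon^{4/9}$. Thus $z$ and $K$ vary by a factor of at most $2$ during any half-cycle, complete or not, in this interval.

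**Step 3: $K$ stays bounded below.** Number the half-cycles that start after $t_1$, and let $z_i$ and $K_i$ be the values at the start of the $i$-th one. We show by induction that $K_i\ge400$. This holds for the first one by Step 2.

If $K_i\ge400$, then $K\ge200$ during the $i$-th half-cycle, which is therefore completed before $t^\dagger$. If $K_i\ge800$, then $K_{i+1}\ge400$.

If instead $K_i<800$, then $K\le1600$ during the half-cycle, so $Bz\le\varepsilon\kappa\eta$ for small $\lambda$. We always have $1-V^2\ge-\eta$. By (15), $1-V^2\ge1/2$ on a set of $\tau$-measure at least $1/9600$. Integrating (16) gives
$$
\log\frac{z_{i+1}}{z_i}\ge\varepsilon\kappa\Bigl(\frac1{19200}-14(\omega+3\eta)\Bigr)>0.
$$
So $K_{i+1}>K_i$, and the induction is complete. In particular $t^\dagger=\infty$.

**Step 4: $K$ becomes bounded above.** Suppose $K_i\ge2\eta^{-2}$, and let $\Delta\tau\ge1$ and $\Delta t$ be the lengths of the $i$-th half-cycle in the two time variables. By (15), $1-V^2\le14\eta$ outside a set of $\tau$-measure at most $\eta$. Hence
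$$
\log\frac{z_{i+1}}{z_i}\le\varepsilon\kappa\bigl((15\eta-\omega)\Delta\tau+\eta\bigr)\le-\tfrac12\varepsilon\kappa\omega\,\Delta\tau.
$$
Since $\Delta t\le2z_{i+1}\Delta\tau$, we deduce that
$$
z_i-z_{i+1}\ge z_{i+1}\log\frac{z_i}{z_{i+1}}\ge\tfrac14\varepsilon\kappa\omega\,\Delta t.
$$
After time $\log(1/\varepsilon)$ we have $0<z\le C\varepsilon$. So some half-cycle starting before $\log(1/\varepsilon)+C<T_\varepsilon$ has $K_i<2\eta^{-2}$. All later ones have $K_i\le4\eta^{-2}$, because $K_i$ at most doubles from one half-cycle to the next and decreases whenever $K_i\ge2\eta^{-2}$.

**Step 5: conclusion.** For $t\ge T_\varepsilon$ we have shown that $200\le K\le8\eta^{-2}$. With (17), this gives
$$
|x|+|z|\le C\sqrt{\lambda/\varepsilon},\qquad D\le\sqrt\varepsilon.
$$
Every limit thus lies in $\Sigma$ for $t\ge T_\varepsilon$, and Lemma 2.3 gives (i). It also gives (ii), since $V$ has positive variance under $\nu_t$ and $N-2-V=\varepsilon w(zV-x)\to0$.

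Finally, each half-cycle after $T_\varepsilon$ lasts at most $C\sqrt{\lambda/\varepsilon}$. At its two ends $V$ has opposite signs and $|V|\ge1-3\eta$. Since $N=2+V+O(\varepsilon)$, this proves (iii). ∎

**Remark 3.3.** Weak convergence of the activity does not rescue the conjecture. Along a subsequence, $X^\lambda$ and $N^\lambda$ have the same weak limit, which equals $\mu_1$ after $T_\varepsilon$. Since $b^2$ is a linear combination of $1$, $b$ and $c$, we have $\langle b^2\rangle=\frac13+O(\varepsilon)$ whenever $x,z=O(\varepsilon)$. So (10) gives
$$
\mu_1=2-\varepsilon\Bigl(\frac23+\frac{1-\omega}{120}\Bigr)+O(\varepsilon^{3/2}).
$$
Suppose that $\mu_1$ were the flux of some weak solution of (ITM) for all large $t$. That solution would have $V=\mu_1-2=O(\varepsilon)$ and $x=zV$. By (6), eventually $z=O(\varepsilon)$ and $x=O(\varepsilon^2)$. Then (7) would give
$$\dot x=V+\tfrac23\varepsilon+O(\varepsilon^2)\le-\varepsilon/200$$
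for all large $t$, which is impossible because $x$ is bounded.

## Conclusion and perspectives

Among excitatory coefficients, $\partial_Np\le1$ is the exact slope bound that guarantees global stable solutions of (ITM) and ensures that numerical and vanishing-delay limits are solutions. All three properties fail for smooth coefficients whose slope is arbitrarily close to $1$. In our example the two kinds of limit converge to the same density $n^*_\varepsilon$. Agreement between their long-time profiles therefore does not show that either one solves the instantaneous equation. What survives in general is the relaxed equation (3), in which the activity is a probability measure.

The example is stable under perturbation of the initial density, but it relies on an exactly linear piece of $\varphi$. For nearby coefficients we obtain only the loss of $BV$ bounds in Remark 2.2. We make no claim about the conjecture for generic excitatory coefficients or for those of the form $\varphi(N)\chi_{\{s>\sigma\}}$. We also leave open whether $\varepsilon_0(\alpha)$ can be chosen independently of $\alpha$, and what happens for kernels with infinite mean.
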